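# Deep neural networks with odd activation functions—random projection to a dimension independent of the number of neurons

Claude

*Autonomous unpublished manuscript*

**Keywords:** Dimension reduction; Normal random projection; Spectral norm; Deep neural network

**Abstract.** A random projection can be placed in front of a given feed-forward network if the first-layer weights are projected together with the inputs. Under spectral norm constraints, the known bounds on its dimension grow with the number of neurons. We show that, among continuously differentiable sigmoidal activation functions, exactly the odd ones avoid this growth. For threshold-free tanh networks with $L$ hidden layers, arbitrary width and spectral norms at most one, the least dimension that preserves $n$ outputs within $\varepsilon$, with probability $1-\delta$, is of order $\varepsilon^{-2}\log(n/\delta)+L/\varepsilon$. Normal projection attains this order, and no random linear map independent of the network and the data improves on it. Matching bounds are also obtained for limited width, for networks with thresholds and for activation functions that are not odd.

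## 1. Introduction

Skubalska-Rafajłowicz [1] proposed to precede a sigmoidal network $y(x)=v_0+\sum_{i=1}^M v_if(w_i^{\mathrm T}x)$ by a normal random projection, in the spirit of the Johnson–Lindenstrauss lemma [2]. The vectors $w_i$ are projected in the same way as the input, and nothing else is changed. The hidden neurons in [1] have no thresholds, and both activation functions named there are odd. Neither fact is used in that paper. We ask whether they matter: *for which activation functions can one projection, of a fixed dimension, serve networks of every width?*

The question requires a normalization of the weights. The theorem of [1] uses $\max_i|v_i|\|w_i\|$, but it cannot hold in that form: taking $M$ copies of one neuron leaves this quantity unchanged and multiplies the error by $M$. The argument is valid with $\sum_i|v_i|\|w_i\|$ instead. Kabán and Thummanusarn [3] reported that an earlier bound of this kind disagrees with experiments, and gave one in terms of the Frobenius norm of the first layer. Lin, Song and Yang [4] treated inputs from a subspace and deep networks, with a bound on $\|v\|_1$ or with activations divided by the square root of the width.

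We bound only the spectral norms of the layers, as is usual when the Lipschitz constant of a network is controlled. The sum $\sum_i|v_i|\|w_i\|$, the Frobenius norm and $\|v\|_1$ can then all equal $\sqrt M$. Nevertheless, for smooth odd activation functions the width drops out at every depth. For activation functions that are not odd, no random linear layer removes it.

Vardi, Shamir and Srebro [5] found that spectral norms can replace Frobenius norms in sample complexity bounds when the activation function is smooth enough. In our problem smoothness does not suffice. The width-independent compression of [6] is of another kind, since it is tailored to one network with inputs of low dimension. Viewing random compression as injected noise is an idea used in [7]. The lower bound $\varepsilon^{-2}\log(1/\delta)$ for preserving a norm is due to [8,9], and we borrow from [9] the averaging over rotations. Our main new tool is an estimate, free of the width, of how far noise moves the mean output of a whole layer.

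Section 2 states three theorems and derives them from four lemmas. Section 3 recalls the facts on normal vectors that we need. The lemmas are formulated in Section 4 and proved in the Appendix.

## 2. Dimension of the reduction layer for a deep network with sigmoidal activation functions

We call $f:\mathbb R\to\mathbb R$ *sigmoidal* if it is bounded, nondecreasing and 1-Lipschitz, vanishes at $0$, and is not constant on $[-1,1]$. All activation functions below are sigmoidal and act coordinatewise. Consider the network

$$h_0(x)=x,\qquad z_l(x)=W_lh_{l-1}(x),\qquad h_l(x)=f(z_l(x)),\qquad y(x)=v_0+v^{\mathrm T}h_L(x), \tag{1}$$

where $x\in\mathbb R^d$, $\|v\|\le1$ and $\|W_l\|\le1$. Norms are Euclidean for vectors and spectral for matrices.

Let $\mathcal N(L,M)$ be the class of such networks with at most $L$ hidden layers, at most $M$ neurons in each, and any $d$. We write $M=\infty$ when the width is unrestricted. The class $\mathcal N^+(L,M)$ also allows arbitrary thresholds, $z_l=W_lh_{l-1}+\theta_l$.

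Let $S\in\mathbb R^{k\times d}$ have independent $N(0,1)$ entries. The construction of [1] replaces $W_1x$ by $k^{-1}(W_1S^{\mathrm T})(Sx)$, so the reduced network computes $y(Ax)$ with $A=S^{\mathrm T}S/k$. We call this the *normal layer*. More generally, a *layer of dimension $k$* assigns to each $d$ a random $d\times d$ matrix $A$ of rank at most $k$. It is *accurate* for a class $\mathcal N$ if

$$\Pr\Big\{\max_{j\le n}|y(Ax_{(j)})-y(x_{(j)})|>\varepsilon\Big\}\le\delta \tag{2}$$

for every $y\in\mathcal N$ and all $x_{(1)},\dots,x_{(n)}$ in the unit ball. Here $\varepsilon,\delta\in(0,1)$. Denote by $k^*(\mathcal N)$ the least dimension of an accurate layer.

Throughout, $g$ is a standard normal vector, and

$$\beta_y(x,s)=E\,y(x+sg)-y(x)$$

is the *drift* of $y$ at $x$ under noise of level $s$. The positive constants $c,C,\varepsilon_0$, and those implied by $\asymp$, depend only on $f$ and may change between formulas.

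**Theorem 1.** *Let $f\in C^3$ be odd, with $|f'''|\le K$. The normal layer is accurate for $\mathcal N(L,\infty)$ whenever*

$$k\ge\max\Big\{\frac{256\log(6n/\delta)}{\varepsilon^2},\ \frac{12KL}{\varepsilon}\Big\}. \tag{3}$$

**Proof.** By Lemma 3(b) of Section 4, $|\beta_y(x,s)|\le3KLs^2$. This is at most $\varepsilon/2$ for $s^2\le2/k$, so Lemma 1 applies. •

For tanh one can take $K=2$. Other norms are handled by scaling. Suppose that $\|x\|\le\rho_0$ and $\|W_l\|\le\rho_l$, and put $\Lambda_l=\rho_0\cdots\rho_l$. Dividing layer $l$ by $\Lambda_l$ gives a normalized network with activation function $f(\Lambda_lt)/\Lambda_l$ in that layer. The proof of Lemma 3(b) treats one layer at a time. Hence (3), with $L$ replaced by $\sum_{l=1}^L\Lambda_l^2$, guarantees the accuracy $\varepsilon\|v\|\Lambda_L$.

We next determine the order of $k^*$ in all five parameters. Call $f$ *regular* if $f\in C^3$, $f'''$ is bounded, and

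$$f'(0)=1,\qquad f'(t)\le1-c\min(1,t^2). \tag{4}$$

Examples are tanh and arctan. Let $f_e(t)=(f(t)+f(-t))/2$ be the even part of $f$.

**Theorem 2.** *Let $f$ be regular. Assume either that $f$ is odd, and put $Q=0$, or that $f_e(t)=at^p+o(t^p)$ as $t\to0$, with $a\neq0$ and $p$ an even integer, and put $Q=(L^2M/\varepsilon^2)^{1/p}$. Then, for $\varepsilon\le\varepsilon_0$, $\delta\le1/100$ and all positive integers $n,L,M$,*

$$k^*(\mathcal N(L,M))\asymp\frac{\log(n/\delta)}{\varepsilon^2}+\min\Big\{\frac L\varepsilon+Q,\ \frac{\sqrt{LM}}{\varepsilon},\ \frac M{\varepsilon^2}\Big\}, \tag{5}$$

$$k^*(\mathcal N^+(L,M))\asymp\frac{\log(n/\delta)}{\varepsilon^2}+\min\Big\{\frac{\sqrt{LM}}{\varepsilon},\ \frac M{\varepsilon^2}\Big\}. \tag{6}$$

*Both orders are attained by the normal layer.*

**Proof.** Since $f'$ is maximal at $0$, we have $f''(0)=0$. If $k$ exceeds a large multiple of any one entry of the minimum, Lemma 3(a) or (b) gives $|\beta_y(x,s)|\le\varepsilon/2$ for $s^2\le2/k$. Lemma 1 then yields the upper bounds.

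Now let some layer of dimension $k$ be accurate. Lemma 2(a) gives $k\ge c\varepsilon^{-2}\log(n/\delta)$. It remains to bound $k$ from below by the minimum.

For $\ell\le L$ and $m\le M$, let $F_\ell$ be the $\ell$-fold composition of $f$. Identity weight matrices give the network

$$y(x)=m^{-1/2}\sum_{i=1}^mF_\ell(x_i).$$

In the notation of Lemma 4, its drift at $(t,\dots,t)$ is $\sqrt m\,\Phi_\ell(t,s)$. The two points with $t=\pm t_\ell$ lie in the unit ball if $m\le\ell$. In $\mathcal N^+$ this restriction is unnecessary, because thresholds $\pm t_\ell$ in the first layer produce the same drifts at $x=0$.

By Lemma 2(b), any three drifts are simultaneously at most $C\varepsilon$ in absolute value at some $s\ge1/(30\sqrt k)$. For the two drifts just described, Lemma 4 then gives

$$\sqrt{m/\ell}\,\min(1,\ell s^2)\le C_*\varepsilon, \tag{7}$$

where $C_*$ depends only on $f$. We may assume that $2C_*\varepsilon\le1$.

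Consider first $\mathcal N(L,M)$ with $L\le M$. Taking $\ell=m=L$ gives $Ls^2\le C_*\varepsilon$, so $k\ge cL/\varepsilon$. If $f$ is not odd, take as the third drift the one at $x=0$ with $\ell=L$ and $m=M$. Since $Ls^2$ is small, Lemma 4 gives $\sqrt M\,Ls^p\le C\varepsilon$. Thus $k\ge cQ$.

In the remaining cases take $m=M$ and $\ell=\min\{L,\lfloor M/(2C_*\varepsilon)^2\rfloor\}$. If $L>M$, then $\ell\ge m$, as required in the absence of thresholds. Since $\sqrt{m/\ell}\ge2C_*\varepsilon$, the minimum in (7) equals $\ell s^2$. Therefore

$$k\ge c\sqrt{M\ell}/\varepsilon\ge c\min\{\sqrt{LM}/\varepsilon,\ M/\varepsilon^2\}.\qquad •$$

For tanh and $M\ge L$, the order in (5) is $\varepsilon^{-2}\log(n/\delta)+L/\varepsilon$. Thresholds bring in a factor $M^{1/2}$. An arbitrarily small asymmetry also restores the dependence on the width: $\tanh t+\lambda\tanh^4t$ is regular for $0<\lambda\le1/8$, and its $k^*$ grows as $M^{1/4}$.

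The last theorem answers the question of the Introduction without assuming regularity. Call $f$ *width-free at depth $L$* if $k^*(\mathcal N(L,\infty))<\infty$ for all $n,\varepsilon,\delta$.

**Theorem 3.** *A sigmoidal function is width-free at depth one if and only if it is odd and differentiable at $0$. If it is continuously differentiable near $0$, then for every $L$ it is width-free at depth $L$ if and only if it is odd.*

**Proof.** Sufficiency follows from Lemmas 1 and 3(c). Since $\mathcal N(1,\infty)\subset\mathcal N(L,\infty)$, it is enough to prove necessity at depth one. Fix $\varepsilon\le\varepsilon_0$, $\delta=1/100$ and an accurate layer, and let $\nu$ be the measure of Lemma 2(b). Put $\Psi(t,s)=Ef(t+sg_1)$.

For $0<r\le1$, the network $m^{-1/2}\sum_{i\le m}f(rx_i)$ has drift $\sqrt m\,\Psi(0,rs)$ at the origin. Letting $m\to\infty$ gives $\nu\{s:\Psi(0,rs)=0\}\ge0.9$ for each $r$. By Fubini's theorem, $\Psi(0,\cdot)$ vanishes on a set of positive Lebesgue measure. But

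$$s\sqrt{2\pi}\,\Psi(0,s)=\int_0^\infty f_e(\sqrt w)\,w^{-1/2}e^{-w/(2s^2)}\,dw$$

is a Laplace transform in the variable $1/(2s^2)$. Analyticity and uniqueness of this transform imply $f_e=0$.

Now take $r=1$ and $x=m^{-1/2}(1,\dots,1)$. The drift equals

$$\sqrt m\,\Psi(m^{-1/2},s)-q_m,\qquad q_m=\sqrt m\,f(m^{-1/2}).$$

The first term tends to $\partial_t\Psi(0,s)$, uniformly on the support of $\nu$. For any two values of $m$, both drifts are at most $C\varepsilon$ in absolute value at a common $s$ in this support. Hence $\limsup q_m-\liminf q_m\le2C\varepsilon$. As $\varepsilon$ is arbitrary, $q_m$ converges.

The Lipschitz condition gives $f(t)/t-q_m\to0$ uniformly for $(m+1)^{-1/2}\le t\le m^{-1/2}$. Since $f$ is odd, $f'(0)$ exists. •

## 3. Normal random vectors and projections — a short review

If $\phi$ is $s$-Lipschitz and $\xi=\phi(g)-E\phi(g)$, then [10]

$$E\xi^2\le s^2,\qquad \Pr\{|\xi|>s\sqrt{2t}\}\le2e^{-t}. \tag{8}$$

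Integrating the tail gives $E\xi^4\le16s^4$ and $E|\xi|^q\le C_qs^q$ for every $q\ge1$. If $k\alpha\sim\chi^2_k$, the bounds of [11] imply

$$\Pr\{|\alpha-1|>4\sqrt{t/k}\}\le2e^{-t},\qquad 0<t\le k. \tag{9}$$

Let $x\ne0$ and $u=x/\|x\|$. The vector $Su$ and the matrix $S(I-uu^{\mathrm T})$ are independent. Consequently $S^{\mathrm T}Sx/k$ has the distribution of

$$\alpha x+s\,(g-(u^{\mathrm T}g)u),\qquad s^2=\alpha\|x\|^2/k, \tag{10}$$

where $k\alpha=\|Su\|^2\sim\chi_k^2$ and $g$ is independent of $\alpha$.

If $\zeta$ is uniform on the sphere of radius $\sqrt N$ in $\mathbb R^N$, then any fixed number of its coordinates converge in total variation, as $N\to\infty$, to independent $N(0,1)$ variables [12].

Finally, for $\phi\in C^2$ with bounded second derivatives, the heat equation gives

$$E\phi(x+sg)-\phi(x)=\frac12\int_0^{s^2}E\,\Delta\phi(x+\sqrt t\,g)\,dt. \tag{11}$$

## 4. Random projections of network outputs

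By (10), the normal layer adds noise of level about $k^{-1/2}$ to each input coordinate. A projected inner product is unbiased, but the output of a network is not. The first lemma shows that this bias is the only additional obstacle.

**Lemma 1.** *Let $y$ be 1-Lipschitz and $k\ge256\varepsilon^{-2}\log(6n/\delta)$. If $|\beta_y(x,s)|\le\varepsilon/2$ whenever $\|x\|\le1$ and $s^2\le2/k$, then the normal layer satisfies (2).*

Conversely, every accurate layer adds such noise.

**Lemma 2.** *Let $\varepsilon\le\varepsilon_0$ and $\delta\le1/100$. Suppose that a layer of dimension $k$ is accurate for one of the classes $\mathcal N$ of Section 2. Then:*

*(a) $k\ge c\,\varepsilon^{-2}\log(n/\delta)$.*

*(b) There is a probability measure $\nu$ on $[1/(30\sqrt k),1]$ such that*

$$\nu\{s:|\beta_y(x,s)|\le C\varepsilon\}\ge0.9\qquad\text{for every }y\in\mathcal N,\ \|x\|\le1.$$

It remains to estimate the drift. The Lipschitz condition gives a crude bound, smoothness improves it, and symmetry removes the width.

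**Lemma 3.** *Let $\|x\|\le1$.*

*(a) For $y\in\mathcal N^+(L,M)$ we have $|\beta_y(x,s)|\le s\sqrt M$. If $f\in C^3$ and $|f'''|\le K$, then also $|\beta_y(x,s)|\le s^2\sqrt{KLM}$.*

*(b) Let $f\in C^3$, $|f'''|\le K$ and $f''(0)=0$. For $y\in\mathcal N(L,M)$,*

$$|\beta_y(x,s)|\le L\eta+3KLs^2(1+L\eta),$$

*where $\eta=0$ if $f$ is odd, and $\eta\le C\sqrt M\,s^p$ if $f_e(t)=O(|t|^p)$ as $t\to0$.*

*(c) Let $f$ be odd and $L$ fixed. Suppose that $f$ is continuously differentiable near $0$, or that $L=1$ and $f'(0)$ exists. Then $\beta_y(x,s)\to0$ as $s\to0$, uniformly in $x$ and $y\in\mathcal N(L,\infty)$.*

The matching examples come from iterating the activation function.

**Lemma 4.** *Let $f$ be regular, let $F_\ell$ be its $\ell$-fold composition, and put $\Phi_\ell(t,s)=EF_\ell(t+sg_1)-F_\ell(t)$. There is $\kappa\in(0,1)$, depending only on $f$, such that for $t_\ell=\kappa/\sqrt\ell$ and all $s>0$,*

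$$\Phi_\ell(-t_\ell,s)-\Phi_\ell(t_\ell,s)\ge c\,\ell^{-1/2}\min(1,\ell s^2).$$

*If $f_e(t)=at^p+o(t^p)$ as in Theorem 2, then also $|\Phi_\ell(0,s)|\ge c\,\ell s^p$ whenever $\ell s^2\le c$.*

## 5. Conclusions

Under spectral norm constraints, two features of the networks in [1], odd activation functions and the absence of thresholds, decide whether the dimension of the reduction layer must grow with the width. For tanh networks of any width, the cost is that of preserving $n$ inner products plus a term $L/\varepsilon$, and both terms are necessary.

The lower bounds concern large input dimension, layers chosen independently of the network and the data, and networks that are not retrained. The upper bounds use normal entries through (10). We do not know whether Theorem 1 remains true for matrices of random signs.

## Appendix. Proofs of Lemmas 1–4

### Proof of Lemma 1

Fix $x\ne0$ in the unit ball, put $t=\log(6n/\delta)$, and use (10). By (9), outside an event of probability $2e^{-t}$ we have $|\alpha-1|\le4\sqrt{t/k}\le1$, and hence $s^2\le2/k$.

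Conditionally on $\alpha$, (8) shows that each of $s|u^{\mathrm T}g|$ and $|y(x+sg)-y(x)-\beta_y(x,s)|$ exceeds $s\sqrt{2t}$ with probability at most $2e^{-t}$. Therefore, with probability at least $1-\delta/n$,

$$|y(Ax)-y(x)|\le|\alpha-1|+2s\sqrt{2t}+\varepsilon/2\le8\sqrt{t/k}+\varepsilon/2\le\varepsilon.$$

A union bound over the $n$ points gives (2). •

### Proof of Lemma 2

The class is invariant under rotations of the input. Replacing $A$ by $U^{\mathrm T}AU$, with $U$ an independent uniformly distributed orthogonal matrix, therefore preserves accuracy. After this replacement, for every unit vector $u$,

$$Au=\alpha u+s\zeta,\qquad s\ge0,$$

where $\zeta$ is uniform on the sphere of radius $\sqrt{d-1}$ in $u^\perp$ and independent of $(\alpha,s)$. The distribution of $(\alpha,s)$ does not depend on $u$. In the same way, $A^{\mathrm T}u=\alpha u+s'\zeta'$. Let $e_1,e_2,\dots$ be an orthonormal basis of $u^\perp$, and let $d$ be large.

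*The size of $\alpha$ and $s$.* Since $f$ is Lipschitz, nondecreasing and not constant on $[-1,1]$, there is $t_0$ with $0<|t_0|<1$ and $f'(t_0)>0$. By monotonicity, for $\varepsilon\le\varepsilon_0$,

$$|f(t)-f(t_0)|\le\varepsilon\quad\Longrightarrow\quad|t-t_0|\le C_0\varepsilon. \tag{12}$$

Put $\tau=(1-t_0^2)^{1/2}$. Apply (2) at $x=u$ to the single neurons with weights $t_0u$ and $t_0u+\tau e_1$. With probability at least $0.98$,

$$|t_0(\alpha-1)|\le C_0\varepsilon,\qquad\tau s|\zeta_1|\le2C_0\varepsilon.$$

Also $\Pr\{|\zeta_1|<0.01\}\le0.01$ for large $d$. Thus $|\alpha-1|+s\le C_1\varepsilon$ with probability at least $0.97$. We may assume that $C_1\varepsilon\le1/2$.

Let $P$ be the orthogonal projection onto the range of $A$. By invariance, $E\|Pu\|^2\le k/d$, so $\|Pu\|^2\le100k/d$ with probability at least $0.99$. Since $\alpha=(Pu)^{\mathrm T}Au$, on this event

$$\alpha^2\le\frac{100k}{d}\,\big(\alpha^2+(d-1)s^2\big).$$

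For $d\ge200k$ and $\alpha\ge1/2$, this gives $s^2\ge1/(800k)$. Hence the event

$$\Omega=\{|\alpha-1|+s\le C_1\varepsilon,\ \ s\ge1/(30\sqrt k)\}$$

has probability at least $0.96$. The same rank argument for $A^{\mathrm T}$ gives $\Pr\{s'\ge1/(30\sqrt k)\}\ge0.96$.

*Part (a).* Apply (2) and (12) to the neuron with weight $u$ at the points $t_0u+\tau e_j$, $j\le n$. This gives

$$\Pr\Big\{\max_{j\le n}|t_0(\alpha-1)+\tau s'\zeta_j'|>C_0\varepsilon\Big\}\le\delta.$$

Replacing the $\zeta'_j$ by independent normal variables changes the left side by $o(1)$ as $d\to\infty$. Among intervals of a given length, the centered one has the largest normal measure. So, with $\lambda=30C_0\varepsilon\sqrt k/\tau$ and $q=\Pr\{|g_1|>\lambda\}$,

$$0.96\,(1-(1-q)^n)\le\delta.$$

It follows that $q\le3\delta/n\le0.03$, which forces $\lambda\ge2$. In that range $q\ge e^{-\lambda^2}$. Hence $\lambda^2\ge\log(n/(3\delta))\ge\frac12\log(n/\delta)$.

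*Part (b).* Let $\nu_d$ be the distribution of $s$ conditionally on $\Omega$, and let $\nu$ be a weak limit of a subsequence of the $\nu_d$.

Fix $y\in\mathcal N$ on $\mathbb R^m$ and $x$ in the unit ball. After adding a coordinate that $y$ ignores, we may assume that $\|x\|=1$. Regard $y$ as a network on $\mathbb R^d$ that ignores the other coordinates, and take $u=x$.

Given $(\alpha,s)$, the first $m$ coordinates of $Ax$ are within $o(1)$ in total variation of $X=\alpha x+s(g-(x^{\mathrm T}g)x)$, uniformly in $(\alpha,s)$. On $\Omega$, (8) gives

$$E_g|y(X)-y(x)-\beta_y(x,s)|\le|\alpha-1|+2s\le2C_1\varepsilon.$$

Let $B=\{s:|\beta_y(x,s)|>(4C_1+1)\varepsilon\}$. On $\Omega\cap\{s\in B\}$, Markov's inequality shows that $|y(Ax)-y(x)|>\varepsilon$ with conditional probability at least $1/2-o(1)$. Thus

$$0.96\,\nu_d(B)\,(1/2-o(1))\le0.01.$$

The set $B$ is open, so $\nu(B)\le0.1$. •

### Proof of Lemma 3

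We may assume that $y$ has exactly $L$ hidden layers.

*Part (a).* The first bound follows from $|\beta_y(x,s)|\le sE\|W_1g\|\le s\sqrt M$.

For the second, Taylor's formula gives $0\le1-f'(t+w)\le1-f'(t)-f''(t)w+Kw^2/2$. Minimizing over $w$ yields Glaeser's inequality [13], and so

$$f''(t)^2\le2K(1-f'(t))\le2K(1-f'(t)^2).$$

Let $b_L=v$ and $b_{l-1}=W_l^{\mathrm T}\operatorname{diag}(f'(z_l))\,b_l$ be the back-propagated gradients. Then

$$\sum_ib_{li}^2f''(z_{li})^2\le2K(\|b_l\|^2-\|b_{l-1}\|^2).$$

The right sides sum to at most $2K$. (Errors are charged to the norm lost in the activations also in [14], for another purpose.) By the chain rule,

$$\Delta y=\sum_{l,i}b_{li}f''(z_{li})\|\nabla z_{li}\|^2.$$

There are at most $LM$ terms and $\|\nabla z_{li}\|\le1$, so $|\Delta y|\le\sqrt{2KLM}$ by the Cauchy–Schwarz inequality. Now use (11).

*Reduction to one layer.* Put

$$G_l=Ef(z_l(x+sg))-f(Ez_l(x+sg)).$$

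Since $f$ and $W_l$ are 1-Lipschitz,

$$\|Eh_l(x+sg)-h_l(x)\|\le\|G_l\|+\|Eh_{l-1}(x+sg)-h_{l-1}(x)\|.$$

Consequently

$$|\beta_y(x,s)|\le\sum_{l=1}^L\|G_l\|. \tag{13}$$

Let $z_l^o$ be defined by (1) with the same weights and the odd activation function $f-f_e$. Set

$$\eta=\max_l\big(E\|f_e(z_l^o(sg))\|^2\big)^{1/2}.$$

Each coordinate of $z_l^o(sg)$ is an odd, $s$-Lipschitz function of $g$. By (8) and the boundedness of $f$, $\eta$ satisfies the bounds stated in (b).

Fix $l$ and write

$$Z=z_l(x+sg),\qquad Z^o=z_l^o(sg),\qquad D=Z-Z^o,\qquad\mu=EZ=ED,\qquad\rho_i=(ED_i^2)^{1/2}.$$

The two networks receive inputs at distance $\|x\|\le1$. Layer $j$ increases the distance between their states by at most $\|f_e(z_j^o(sg))\|$. Hence

$$|\mu_i|\le\rho_i,\qquad\Big(\sum_i\rho_i^2\Big)^{1/2}\le1+L\eta. \tag{14}$$

We shall bound the $i$th coordinate of $G_l$ in terms of $\rho_i$. This is what eliminates the width.

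*Part (b).* Fix $i$. For $0\le t\le1$, let

$$Y_t=Z_i^o+tD_i,\qquad\xi_t=Y_t-t\mu_i.$$

The variable $\xi_t$ is a centered, $s$-Lipschitz function of $g$. Thus $E\xi_t^2\le s^2$ and $E\xi_t^4\le16s^4$. Define

$$R(t)=Ef(Y_t)-f(t\mu_i)-\tfrac12f''(t\mu_i)\,E\xi_t^2.$$

As $Z^o_i$ is symmetric and $f(0)=f''(0)=0$, we have $R(0)=Ef_e(Z_i^o)$. Using $\frac{d}{dt}E\xi_t^2=2E(\xi_tD_i)$, we obtain

$$R'(t)=E\Big[\big(f'(Y_t)-f'(t\mu_i)-f''(t\mu_i)\xi_t\big)D_i\Big]-\tfrac12f'''(t\mu_i)\,\mu_i\,E\xi_t^2.$$

Taylor's formula and the Cauchy–Schwarz inequality give

$$|R'(t)|\le\tfrac K2(E\xi_t^4)^{1/2}\rho_i+\tfrac K2s^2\rho_i\le\tfrac52Ks^2\rho_i.$$

Furthermore, $G_{li}=R(1)+\frac12f''(\mu_i)E\xi_1^2$ and $|f''(\mu_i)|\le K\rho_i$. Therefore

$$|G_{li}|\le|Ef_e(Z_i^o)|+3Ks^2\rho_i.$$

By (14), $\|G_l\|\le\eta+3Ks^2(1+L\eta)$, and (13) proves (b).

*Part (c).* Now $\eta=0$. The function $\varphi(t)=f(t)-f'(0)t$ is odd and 1-Lipschitz, and $G_{li}=E\varphi(Z_i)-\varphi(\mu_i)$.

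Let $0<s\le r$. By (14), at most $r^{-2}$ indices have $|\mu_i|>r$. Each satisfies $|G_{li}|\le s$, so together they contribute at most $s/r$ to $\|G_l\|$. For the other indices we claim that

$$|G_{li}|\le(2\omega(r)+2s/r)\,\rho_i, \tag{15}$$

where $\omega$ depends only on $f$ and $\omega(r)\to0$ as $r\to0$. Taking $r=\sqrt s$ in (15) and using (13) and (14) then proves (c).

Suppose that $f$ is continuously differentiable near $0$. Let $\omega(r)$ be the Lipschitz constant of $\varphi$ on $[-2r,2r]$. By Chebyshev's inequality, the probability that $Z_i$ or $Z_i^o$ lies outside this interval is at most $2s^2/r^2$. By symmetry,

$$G_{li}=E[\varphi(Z_i)-\varphi(Z_i^o)]-\varphi(\mu_i).$$

Splitting the expectation according to this event and applying the Cauchy–Schwarz inequality gives (15).

Suppose instead that $L=1$ and $f'(0)$ exists. Then $Z_i$ is distributed as $\mu_i+\sigma g_1$ with $\sigma\le s$. Put

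$$\vartheta(t)=\sup_{0<|w|\le t}|\varphi(w)/w|,\qquad\omega(r)=E\big[(1+|g_1|)^2\,\vartheta(r+r|g_1|)\big].$$

Dominated convergence gives $\omega(r)\to0$, and clearly $|\varphi(\mu_i)|\le\omega(r)|\mu_i|$. It remains to prove the same bound for $|E\varphi(Z_i)|$.

If $\sigma\le|\mu_i|$, it follows from $|\mu_i+\sigma g_1|\le|\mu_i|(1+|g_1|)$. If $\sigma>|\mu_i|$, note that $t\mapsto E\varphi(t+\sigma g_1)$ vanishes at $0$. Its derivative $\sigma^{-1}E[g_1\varphi(t+\sigma g_1)]$ is at most $\omega(r)$ in absolute value for $|t|\le\sigma$. This proves (15). •

### Proof of Lemma 4

Let $K=\sup|f'''|$. Condition (4) gives $f''(0)=0$ and $f'''(0)<0$. In particular, $|f''(t)|\le K|t|$ and $f'(t)\ge1-Kt^2/2$.

Choose a small $r\in(0,1)$, depending only on $f$, with $Kr^2\le1$. Put $I=[-r/\sqrt\ell,r/\sqrt\ell]$. Then

$$\text{any product of at most }\ell\text{ values of }f'\text{ on }I\text{ lies in }[1/2,1]. \tag{16}$$

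Let $F_0$ be the identity and $j\le\ell$. Since $|F_j(u)|\le|u|$, we have $1/2\le F_j'\le1$ on $I$. By monotonicity,

$$|F_j(u)|\ge\tfrac12\min(|u|,r/\sqrt\ell),\qquad u\in\mathbb R. \tag{17}$$

Differentiating $F_{j+1}=f\circ F_j$ twice gives $|F_j''(u)|\le K\ell|u|$ by induction. A third differentiation gives

$$F_{j+1}'''=f'''(F_j)(F_j')^3+3f''(F_j)F_j'F_j''+f'(F_j)F_j'''.$$

If $r$ is small enough, the first two terms sum to at most $f'''(0)/16+3K^2r^2\le-c$ on $I$. By (16), $F_\ell'''\le-c\ell$ on $I$.

The function $\psi=1-F_\ell'$ therefore satisfies

$$\psi''\ge c\ell\ \text{ on }I,\qquad\psi(u)\le K\ell u^2/2,\qquad\psi(u)\ge c_1\ \text{ for }|u|\ge r/(4\sqrt\ell),$$

with $c_1>0$ depending only on $f$. The last inequality follows from $F_\ell'=\prod_{j<\ell}f'(F_j)$, (4) and (17).

Choose $\kappa\le r/4$ with $K\kappa^2\le c_1$. For $|u|\le t_\ell$ and every real $w$,

$$\psi(u+w)+\psi(u-w)-2\psi(u)\ge c\min(1,\ell w^2).$$

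For $|w|\le r/(2\sqrt\ell)$ this follows from the first property of $\psi$, and otherwise from the other two. Substituting $w=sg_1$ and averaging gives $\partial_u\Phi_\ell(u,s)\le-c\min(1,\ell s^2)$. Integration over $[-t_\ell,t_\ell]$ proves the first assertion.

For the second, let $H_j(u)=F_j(u)+F_j(-u)$. By the mean value theorem,

$$H_0=0,\qquad H_{j+1}(u)=2f_e(F_j(u))+\lambda_jH_j(u),$$

where $\lambda_j$ is a value of $f'$ on $[-|u|,|u|]$. Since $f$ is bounded, $|f_e(t)|\le Ct^p$ for all $t$. Hence $|H_\ell(u)|\le C\ell u^p$ for all $u$.

If $r$ is small enough, then $f_e(t)/a\ge t^p/2$ on $[-r,r]$. By (16) and (17), $H_\ell(u)/a\ge c\ell u^p$ on $I$. With $T=r/(s\sqrt\ell)$, we conclude that

$$\frac{2\Phi_\ell(0,s)}a=\frac{EH_\ell(sg_1)}a\ge\ell s^p\Big(c\,E\big[g_1^p\mathbf 1_{|g_1|\le T}\big]-C\,E\big[g_1^p\mathbf 1_{|g_1|>T}\big]\Big).$$

When $\ell s^2$ is small enough, $T$ is large and the expression in parentheses is bounded below by a positive constant. •
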